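# Multi-task Kernel Regression without Balancedness: Minimax Regret in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $m$ regression tasks in a reproducing kernel Hilbert space (RKHS), each with $n$ observations. All but an $\varepsilon$ fraction of the tasks lie within distance $\delta$ of a common center, and the rest are outliers. Optimal rates for efficient methods in this model have been obtained in finite dimension, under curvature or balancedness conditions on the covariates. We remove both restrictions and also drop all assumptions on how the data arise. For every bounded kernel, we give a deterministic polynomial-time online algorithm whose regret on every data sequence is
$$\widetilde{\mathcal O}\big(\Gamma(mn)+m\,\Gamma(\delta^2n)+\varepsilon m\,\Gamma(n)\big).$$
Here $\Gamma(r^2n)$ is, up to logarithms, the minimax regret of one task with $n$ rounds on a ball of radius $r$. We prove a matching lower bound for every kernel. The algorithm knows neither $\varepsilon$ nor $\delta$, handles all Lipschitz exp-concave losses, and keeps every task at the single-task rate. For Sobolev spaces, it yields minimax-optimal prediction error, up to logarithms, under arbitrary task-specific covariate distributions.

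## 1 Introduction

Multi-task learning is most useful when a single task has too little data to learn a rich model. It is also most exposed to harm in that regime, since an unrelated task is then hard to recognize. Duan and Wang (2023) proposed a model with a majority of similar tasks and a minority of outliers. Kim (2026) weakened their eigenvalue assumptions, motivated in part by adaptively collected data, and asked for an extension to RKHS. We give such an extension, with no assumption on the covariates.

**Problem Setup.** Observations from $m$ tasks arrive one at a time, $n$ per task, in arbitrary order. The learner predicts each response before seeing it. It competes with functions $f_1,\dots,f_m$ in the unit ball of an RKHS. Bounds in this setting imply bounds for fixed, random and adaptive designs.

**Task Relatedness with Outliers.** There is an unknown set $S$ of at least $(1-\varepsilon)m$ tasks whose functions are within $\delta$ of a common center. The other functions are unrelated to it.

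**Removing Balancedness.** Let $\Sigma_j$ be the empirical second moment of task $j$, and let $\Sigma_S$ be the inlier average. For linear models in dimension $d$, Kim (2026) assumes $\Sigma_j\preceq B\Sigma_S$ for all $j$. For moderate $B$, the resulting task-averaged mean squared error (MSE) is
$$\widetilde{\mathcal O}\Big(\frac d{mn}+\min\Big\{\delta^2,\frac dn\Big\}+\varepsilon\frac dn\Big).\tag{1}$$

Two obstacles appear in an RKHS. First, balancedness typically fails. Suppose the kernel is strictly positive definite and some outlier has an input that no inlier has. Then some function vanishes at all inlier inputs but not at that one, so $B=\infty$.

Second, even a version of (1) with no assumptions would give the wrong rate. Suppose the kernel eigenvalues decay like $k^{-2\alpha}$. Estimating the center optimally takes $d\asymp(mn)^{1/(2\alpha+1)}$ features, whereas one task can resolve only $n^{1/(2\alpha+1)}$. The term $\varepsilon d/n$ is then too large by a power of $m$. An optimal method must learn the center at the resolution of the pooled data, while paying for each outlier only at the resolution of one task.

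### 1.1 Overview of Results

The function $\Gamma$ is defined in Section 2. It is $\widetilde{\mathcal O}(d)$ for linear models, and $\Gamma(n)=\widetilde{\mathcal O}(n^{1/(2\alpha+1)})$ for Sobolev spaces.

**Theorem 1 (Informal).** *For every bounded kernel, the minimax regret against $(\varepsilon,\delta)$-related tasks is*
$$\Gamma(mn)+m\,\Gamma(\delta^2n)+\varepsilon m\,\Gamma(n)$$
*up to logarithmic factors. One polynomial-time algorithm attains it and has the following properties.*

1. ***Robustness:*** *Each outlier adds $\widetilde{\mathcal O}(\Gamma(n))$ to the bound, which is the cost of learning it alone.*
2. ***Adaptivity:*** *The algorithm is not given $\varepsilon$, $\delta$, $S$ or $\Gamma$.*
3. ***Safety:*** *Every task has regret $\widetilde{\mathcal O}(\Gamma(n))$, whatever the other tasks do.*

### 1.2 Background

The closest works are Duan and Wang (2023) and Kim (2026). Tian, Li and Avella Medina (2026) remove a dimension factor from the contamination error of inliers by filtering, under local strong convexity. These papers treat finite-dimensional batch problems and bound the error of each inlier. Our transfer bounds concern the average over tasks. This is unavoidable without design assumptions, because a task with its own covariate directions cannot be helped by the others. Unlike the linear-model theorem of Kim (2026), we need bounded functions and Lipschitz losses.

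For one task, online nonparametric regression is well understood (Rakhlin and Sridharan, 2014; Calandriello et al., 2017; Zadorozhnyi et al., 2021). For many tasks, existing techniques give the following costs for the outliers, up to logarithms.

| Method | Cost of the outliers | Time |
|---|---|---|
| Multitask mirror descent (Cesa-Bianchi et al., 2022) | $m\sqrt{\varepsilon n}$ | polynomial |
| One kernel learner per dyadic block of tasks, combined as specialists (Freund et al., 1997) | $\varepsilon m\,\Gamma(n/\varepsilon)$ | polynomial |
| Exponential weights over all inlier sets | $\varepsilon m\,\Gamma(n)$ | exponential |
| This paper | $\varepsilon m\,\Gamma(n)$ | polynomial |

The middle two rows are routine applications of expert aggregation. The difficulty is therefore computational. For Sobolev spaces, the second row loses a factor $\varepsilon^{-1/(2\alpha+1)}$. Koolen et al. (2012) aggregate over subsets of tasks efficiently, but their method enumerates a finite class of predictors.

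We use several known ideas:

- The ridge step has the shared-plus-individual form of Evgeniou and Pontil (2004). We analyze it through an identity for online ridge regression (Zhdanov and Kalnishkan, 2013).
- The prediction rule is a form of defensive forecasting (Vovk et al., 2005), in homogeneous coordinates as in Abernethy et al. (2011).
- Exponential potentials and the addition of bets come from parameter-free learning (McMahan and Orabona, 2014; Cutkosky, 2019).
- Our matrix iteration resembles M-estimation of scatter (Maronna, 1976) and leverage-reducing reweighting (Cohen et al., 2015). Kelner et al. (2024) likewise construct a regularizer from the design, to repair the Lasso.

### 1.3 Notation

Let $T=mn$ and $\zeta=\log(8T)$. The symbols $C$ and $\lesssim$ denote and hide universal constants, and $\widetilde{\mathcal O}$ also hides powers of $\zeta$. We write $\|w\|_A^2=\langle w,Aw\rangle$. For $A\succeq0$ and $M\succ0$, the *parallel sum* (Anderson and Duffin, 1969) is $A:M=A(I+M^{-1}A)^{-1}$. It satisfies
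$$\|w\|^2_{A:M}=\min_\eta\big\{\|w-\eta\|_A^2+\|\eta\|_M^2\big\}.\tag{2}$$
Hence it is commutative, associative, monotone in both arguments, and bounded above by each of them. Also $A:2M\preceq2(A:M)$.

## 2 Problem Setup

Let $\mathcal H$ be an RKHS with feature map $\phi$, normalized by $\sup_x\|\phi(x)\|=1$. Let $\mathbf B$ be its unit ball. In round $t\le T$, the environment reveals a task $j_t\in[m]$ and an input $x_t$. The learner predicts $\hat y_t\in[-1,1]$, and the environment then reveals a loss $\ell_t$. Each task occurs $n$ times. All choices may depend on the past.

**Assumption 1 (Losses).** Each $\ell_t:[-1,1]\to\mathbb R$ is differentiable, $|\ell_t'|\le1$, and for all $y,y'\in[-1,1]$,
$$\ell_t(y)-\ell_t(y')\le\ell_t'(y)(y-y')-\tfrac14\big(\ell_t'(y)(y-y')\big)^2.$$

The square loss $(y-y_t)^2/4$ with $|y_t|\le1$ satisfies this. So does every differentiable Lipschitz exp-concave loss, after multiplication by a constant (Hazan et al., 2007, Lemma 3). This includes generalized linear models (GLMs) with bounded responses and curvature bounded below, such as logistic regression.

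**Definition 1 (Task Relatedness).** Functions $f_1,\dots,f_m\in\mathbf B$ are *$(\varepsilon,\delta)$-related* if there are $f\in\mathbf B$ and $S\subseteq[m]$ with $|S^c|\le\varepsilon m$ and $\max_{j\in S}\|f_j-f\|\le\delta$.

**Performance Measures.** The regret of task $j$ against $f$ is
$$\mathrm{Reg}_j(f)=\sum_{t:j_t=j}\big(\ell_t(\hat y_t)-\ell_t(f(x_t))\big).$$

**Single-Task Complexity.** Define
$$\gamma(q)=\sup_P\ \log\det\big(I+q\,\mathbb E_{x\sim P}\,\phi(x)\phi(x)^\top\big),$$
where $P$ ranges over finitely supported distributions. This is a version of the maximal information gain (Srinivas et al., 2010). It is nondecreasing, satisfies $\log(1+q)\le\gamma(q)\le q$, and is continuous because $\gamma(cq)\le c\gamma(q)$ for $c\ge1$.

Let $\Gamma(q)$ be the unique positive solution $\lambda$ of $\lambda=\gamma(q/\lambda)$, and set $\Gamma(0)=0$. Then $\Gamma$ is nondecreasing, and
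$$\tfrac12\min\{\sqrt q,1\}\le\Gamma(q)\le\sqrt q,\qquad\gamma(q/\lambda)\le\Gamma(q)\ \text{ for }\lambda\ge\Gamma(q).\tag{3}$$

Suppose every $\phi(x)$ is within squared distance $\tau_D$ of a subspace of dimension $D\ge1$. Fischer's determinant inequality gives $\gamma(q)\le D\log(1+q)+q\tau_D$, so
$$\Gamma(q)\lesssim D\log(e+q)+\sqrt{q\tau_D}.\tag{4}$$

## 3 Methodologies

**From Regression to Betting.** After seeing $j_t$, the algorithm forms a *bet* $w_t=(h_t,c_t)\in\mathcal H\oplus\mathbb R$. If $y\mapsto h_t(x_t)-c_ty$ has a zero in $[-1,1]$, then $\hat y_t$ is the smallest such zero. Otherwise $\hat y_t$ is the sign of this function on $[-1,1]$.

Put $g_t=-\ell_t'(\hat y_t)$, except that $g_t=0$ if $|\hat y_t|=1$ and $\hat y_t\ell_t'(\hat y_t)<0$. In that exceptional case, $\hat y_t$ minimizes $\ell_t$. Define
$$z_t=\frac{g_t}3\big(\phi(x_t),-\hat y_t\big),\qquad v_f=\frac12(f,1).$$
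Then $\|z_t\|^2\le2/9$, and $\|v_f\|\le1$ for $f\in\mathbf B$. The choice of $\hat y_t$ and Assumption 1 give
$$\langle z_t,w_t\rangle\le0,\qquad\ell_t(\hat y_t)-\ell_t(f(x_t))\le6\big(\langle z_t,v_f\rangle-\langle z_t,v_f\rangle^2\big).\tag{5}$$

We call $\sum_t\langle z_t,w_t\rangle$ the *winnings* of a sequence of bets. By (5), the winnings of the algorithm are never positive. It therefore suffices to design bets that would win if the regret were large. We build them from modules called *levels*.

**The Trimmed Second Moment.** A level has parameters $K\ge2$, $\rho,\mu,\nu\ge1$ and $b\ge1/\rho$. It receives a subsequence of the rounds, which we renumber $1,2,\dots$ when discussing that level. Define
$$V_{j,t}=\sum_{\tau\le t:\,j_\tau=j}z_\tau z_\tau^\top,\qquad U_{j,t}=V_{j,t}:\nu I,\qquad\mathcal T_t(M)=\rho I+\frac1K\sum_j\,(U_{j,t}:M).$$
Set $M_1=\rho I$. After round $t$, start from $M=M_t$, and replace $M$ by $\mathcal T_t(M)$ as long as $\mathcal T_t(M)\not\preceq\frac32M$. Call the result $M_{t+1}$.

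The *load* of round $t$ is
$$a_t=\psi_{j_t,t}(M_t)-\psi_{j_t,t-1}(M_t),\qquad\psi_{j,t}(M)=\log\det(I+M^{-1}U_{j,t}).$$
The load of a task is the sum of the loads of its rounds. Once it is at least $b$, the task is *evicted*. The level keeps that task's past data but receives none of its later rounds.

**The Bet of a Level.** Given offsets $u=(u_1,\dots,u_m)$, let $(\hat v,\hat\eta_1,\dots,\hat\eta_m)$ minimize
$$\sum_{\tau<t}\big(1-\langle z_\tau,u_{j_\tau}\rangle-\langle z_\tau,v+\eta_{j_\tau}\rangle\big)^2+\mu\|v\|^2+\sum_j\|\eta_j\|^2_{M_t:\nu I}.\tag{6}$$
Put $w_t(u)=u_{j_t}+\hat v+\hat\eta_{j_t}$. This is affine in $u$. Once $z_t$ is known, we can therefore compute vectors $r_{j,t}$ such that, for all $u$,
$$\langle z_t,w_t(u)\rangle=\langle z_t,w_t(0)\rangle+\sum_j\langle r_{j,t},u_j\rangle.\tag{7}$$

Identity (7) lets us learn the offsets separately, without searching over sets of tasks. Let
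$$G_{j,t}=\sum_{\tau\le t}r_{j,\tau},\qquad|G|_t^2=\frac{\|G\|^2_{M_t^{-1}}}{16b},\qquad F_t(G)=\sqrt{1+|G|_t^2}.$$
The level bets $w_t(u_t)$, where
$$u_{j,t}=E_{j,t}\nabla F_t(G_{j,t-1}),\qquad E_{j,t}=\frac1m\exp\Big(F_t(G_{j,t-1})-\frac32\sum_{\tau<t}|r_{j,\tau}|_\tau^2\Big).$$

We also record the leverage of round $t$ in (6). Define $\xi_t$ by $\langle\xi_t,(v,\eta)\rangle=\langle z_t,v+\eta_{j_t}\rangle$, and let $\Omega_t$ be the matrix of the penalty in (6). Then
$$\sigma_t:=\xi_t^\top\Big(\Omega_t+\sum_{\tau<t}\xi_\tau\xi_\tau^\top\Big)^{-1}\xi_t\ \le\ \|z_t\|^2\Big(\frac1\mu+\frac1\rho+\frac1\nu\Big)\le1.$$

**Cascades.** Let $\bar m$ be the least power of two that is at least $2m$. A *cascade* has parameters $(K,\lambda,\mu,\nu,R)$. It has one level for each $N=\bar m,\bar m/2,\dots,K$, with
$$\rho=\frac{\lambda N}K,\qquad b=\frac{16\zeta K\lambda}N.\tag{8}$$
Every task starts at level $\bar m$ and moves to the next level when evicted. Each round is passed to the current level of its task, and the cascade uses that level's bet. It bets zero on tasks evicted from the last level. The cascade *quits*, and bets zero afterwards, once the sum of $\sigma_t$ over all its levels exceeds $R$.

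**Parameter Selection.** The *grid* consists of all tuples of powers of two with $2\le K\le\bar m$, $1\le\lambda,\mu,\nu\le64T^2$ and $13\zeta\le R\le64T^2$.

> **Algorithm 1: Multi-task regression by cascades**
>
> 1. For each grid point, create $m+1$ cascades. One receives all rounds. For each $j$, one receives only the rounds of task $j$ and bets zero on the others.
> 2. Give each cascade the stake $1/R$.
> 3. In round $t$, let $w_t$ be the stake-weighted sum of the bets. Predict $\hat y_t$, form $z_t$, and update the cascades.
> 4. When the unweighted winnings of a cascade since its last start reach $2R$, restart it with no data and double its stake.

**Implementation.** All bets lie in the span of the observed $z_t$, and each $M_t$ equals $\rho I$ on the orthogonal complement. Thus the algorithm needs only kernel evaluations and linear algebra in dimension at most $(m+1)T$. There are $\mathcal O(m\zeta^5)$ cascades. By Proposition 1(a) below, a level makes at most $3T$ replacements of $M$. The number of real-arithmetic operations is therefore polynomial in $mn$.

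## 4 Our Replacement for Balancedness

Balancedness is an assumption that one matrix is both dominated by the inliers and large relative to every task. The trimmed second moment has a version of both properties on every data sequence.

**Proposition 1 (Trimmed Second Moment).** *Consider a level after $t$ rounds, and let $D_t=\log\det\big(I+\frac1{K\rho}\sum_jV_{j,t}\big)$.*

*(a) $M_t\preceq M_{t+1}$, and at most $3D_t$ replacements have been made.*

*(b) For every $S$ with $|S^c|\le K/2$, we have $M_{t+1}\preceq2\rho I+\frac2K\sum_{j\in S}U_{j,t}$.*

*(c) The loads of all tasks sum to at most $4\zeta KD_t$.*

*(d) The load of task $j$ is at most $\min\{2b,\ \log\det(I+V_{j,t}/\rho)\}$.*

**Discussion.** Take $K\asymp|S^c|$ and $\lambda\asymp\Gamma(n)$. Suppose at most $N$ tasks enter level $N$. The ridge $K\rho=\lambda N$ cancels the number of tasks, so $D_t\lesssim\gamma(n/\lambda)$, which is a single-task quantity. Part (c) then shows that at most $N/2$ tasks move on.

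Within a level, the offset $u_j=-v_f$ cancels the center on an outlier task. Learning that offset costs about $\sqrt b\,\|v_f\|_{M_{t+1}}$. By (b), this is $\sqrt{b\rho}$ plus a term controlled by the curvature of the inlier losses. By (8), $\sqrt{b\rho}=\widetilde{\mathcal O}(\Gamma(n))$ at every level. The center has its own ridge $\mu$, so it is still learned at the pooled resolution.

## 5 Results for Online Regression

### 5.1 Regret Bound

**Theorem 2 (Regret).** *Under Assumption 1, Algorithm 1 satisfies the following on every data sequence.*

- ***Safety Guarantee:*** *For all $j\in[m]$ and $f\in\mathbf B$,*
$$\mathrm{Reg}_j(f)\lesssim\zeta^4\,\Gamma(n).$$
- ***Adaptivity and Robustness:*** *For all $S\subseteq[m]$, $\delta\ge0$ and $f,f_j\in\mathbf B$ with $\max_{j\in S}\|f_j-f\|\le\delta$,*
$$\sum_{j\in S}\mathrm{Reg}_j(f_j)\lesssim\zeta^4\big(\Gamma(mn)+m\,\Gamma(\delta^2n)+|S^c|\,\Gamma(n)\big).$$

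*Consequently, simultaneously for all $\varepsilon,\delta$ and all $(\varepsilon,\delta)$-related functions,*
$$\sum_{j=1}^m\mathrm{Reg}_j(f_j)\lesssim\zeta^4\,\mathfrak R(\varepsilon,\delta),\qquad\mathfrak R(\varepsilon,\delta):=\Gamma(mn)+m\,\Gamma(\delta^2n)+\varepsilon m\,\Gamma(n).$$

Unequal sample sizes are treated in Appendix B.4.

### 5.2 Optimality

**Theorem 3 (Lower Bound).** *Fix any kernel as in Section 2. Let $\varepsilon,\delta\in[0,1]$, with $\varepsilon m$ an integer. For every algorithm, possibly randomized and of any running time, there are a sequence of square losses and $(\varepsilon,\delta)$-related functions such that*
$$\mathbb E\sum_{j=1}^m\mathrm{Reg}_j(f_j)\gtrsim\mathfrak R(\varepsilon,\delta)/\zeta.$$

**Discussion.** The lower bound holds even if the learner is told $S$ and $\delta$. Thus unknown outliers, unknown similarity, safety and polynomial running time together cost only logarithmic factors.

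## 6 Results for MSE and Generalized Linear Models

Suppose task $j$ has $n$ i.i.d. samples from an arbitrary law $P_j$ of $(x,y)$, independently across tasks. Feed the samples to Algorithm 1 in a fixed order. The bet $w_t$ defines a prediction rule $x\mapsto\hat y_t(x)$. Let $\hat f_j$ be the average of the $n$ rules used on task $j$. It need not belong to $\mathcal H$.

**Theorem 4 (Population and In-sample Risk).**

*(a) Let $\mathcal R_j(f)=\mathbb E_{P_j}\ell(f(x),y)$, where each $\ell(\cdot,y)$ satisfies Assumption 1. For all $(\varepsilon,\delta)$-related functions,*
$$\frac1m\sum_j\big(\mathbb E\mathcal R_j(\hat f_j)-\mathcal R_j(f_j)\big)\lesssim\zeta^4\,\frac{\mathfrak R(\varepsilon,\delta)}{mn}.$$

*(b) Suppose $|y|\le1$ and $\mathbb E_{P_j}[y\mid x]=f_j^\star(x)$, where the $f_j^\star$ are $(\varepsilon,\delta)$-related. Use the square loss, and let $\mathcal E_j=\mathbb E\|\hat f_j-f_j^\star\|^2_{L_2(P_j)}$. Then*
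$$\max_j\mathcal E_j\lesssim\zeta^4\frac{\Gamma(n)}n,\qquad\frac1m\sum_j\mathcal E_j\lesssim\zeta^4\Big(\frac{\Gamma(mn)}{mn}+\min\Big\{\delta^2,\frac{\Gamma(\delta^2n)}n\Big\}+\varepsilon\frac{\Gamma(n)}n\Big).\tag{9}$$

*(c) Suppose instead that $(j_t,x_t)$ is chosen adaptively, $|y_t|\le1$, and $y_t$ has mean $f^\star_{j_t}(x_t)$ given $(j_t,x_t)$ and the past. Let $\tilde f_j$ minimize $\sum_{t:j_t=j}(f(x_t)-\hat y_t)^2$ over $\mathbf B$. Then (9) holds for*
$$\mathcal E_j=\mathbb E\,\frac1n\sum_{t:j_t=j}\big(\tilde f_j(x_t)-f_j^\star(x_t)\big)^2.$$

Part (a) covers GLMs and allows misspecification. For the linear kernel, (4) and (9) give (1), with no balancedness constant and no comparison between empirical and population covariances.

**Corollary 1 (Polynomial Eigendecay).** *Suppose $\tau_D\le c_1D^{1-2\alpha}$ for all $D$, where $\alpha>1/2$. Then the average MSE in (9) is*
$$\widetilde{\mathcal O}\Big((mn)^{-\frac{2\alpha}{2\alpha+1}}+\min\Big\{\delta^2,\ \delta^{\frac2{2\alpha+1}}n^{-\frac{2\alpha}{2\alpha+1}}\Big\}+\varepsilon\,n^{-\frac{2\alpha}{2\alpha+1}}\Big).$$
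*Suppose also that, under some input law, the $D$-th eigenvalue of the kernel is at least $c_2D^{-2\alpha}$ for all $D$. Then, for $\varepsilon,\delta$ as in Theorem 3, this rate is minimax optimal in setting (b), up to logarithmic factors. Constants may depend on $c_1,c_2,\alpha$.*

Both conditions hold for the Sobolev space of order $\beta>p/2$ on $[0,1]^p$, with $\alpha=\beta/p$.

## 7 Conclusion

We have determined the minimax regret of multi-task regression with outlier tasks for every bounded kernel, up to logarithmic factors, and attained it in polynomial time. No condition relating the covariates of different tasks is needed.

Two questions remain. The algorithm is polynomial but not designed to be practical, and a sketched version would be useful. Also, if only the inliers are scored, exponential weights pays $\mathcal O(\log m)$ per outlier, whereas we pay $\widetilde{\mathcal O}(\Gamma(n))$. We do not know the best price in polynomial time for that criterion.

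## References

- J. Abernethy, P. Bartlett and E. Hazan (2011). Blackwell approachability and no-regret learning are equivalent. *COLT*.
- W. Anderson and R. Duffin (1969). Series and parallel addition of matrices. *J. Math. Anal. Appl.*
- D. Calandriello, A. Lazaric and M. Valko (2017). Second-order kernel online convex optimization with adaptive sketching. *ICML*.
- N. Cesa-Bianchi, P. Laforgue, A. Paudice and M. Pontil (2022). Multitask online mirror descent. *TMLR*; arXiv:2106.02393.
- M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford (2015). Uniform sampling for matrix approximation. *ITCS*.
- A. Cutkosky (2019). Combining online learning guarantees. *COLT*.
- Y. Duan and K. Wang (2023). Adaptive and robust multi-task learning. *Ann. Statist.*
- T. Evgeniou and M. Pontil (2004). Regularized multi-task learning. *KDD*.
- Y. Freund, R. Schapire, Y. Singer and M. Warmuth (1997). Using and combining predictors that specialize. *STOC*.
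- E. Hazan, A. Agarwal and S. Kale (2007). Logarithmic regret algorithms for online convex optimization. *Machine Learning*.
- J. Kelner, F. Koehler, R. Meka and D. Rohatgi (2024). Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. arXiv:2402.15409.
- S.-J. Kim (2026). Multi-task linear regression without eigenvalue lower bounds: adaptivity, robustness and safety. arXiv:2605.17126.
- W. Koolen, D. Adamskiy and M. Warmuth (2012). Putting Bayes to sleep. *NeurIPS*.
- R. Maronna (1976). Robust M-estimators of multivariate location and scatter. *Ann. Statist.*
- H. B. McMahan and F. Orabona (2014). Unconstrained online linear learning in Hilbert spaces. *COLT*.
- A. Rakhlin and K. Sridharan (2014). Online non-parametric regression. *COLT*.
- N. Srinivas, A. Krause, S. Kakade and M. Seeger (2010). Gaussian process optimization in the bandit setting. *ICML*.
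- Y. Tian, M. Li and M. Avella Medina (2026). Contaminated multi-task learning with heterogeneity: fundamental limits and optimal algorithms. arXiv:2607.02681.
- V. Vovk, A. Takemura and G. Shafer (2005). Defensive forecasting. *AISTATS*.
- O. Zadorozhnyi, P. Gaillard, S. Gerchinovitz and A. Rudi (2021). Online nonparametric regression with Sobolev kernels. Preprint.
- F. Zhdanov and Y. Kalnishkan (2013). An identity for kernel ridge regression. *Theoret. Comput. Sci.*

# Supplementary Materials

Appendices A and B are pathwise, so we work in the finite-dimensional span of the realized $z_t$ and the comparators. Note that $z_tz_t^\top\preceq\operatorname{diag}(\phi(x_t)\phi(x_t)^\top,1)$. Hence, for any set of at most $q$ rounds and any $c>0$,
$$\log\det\Big(I+c\sum_tz_tz_t^\top\Big)\le\gamma(cq)+\log(1+cq)\le2\gamma(cq).\tag{10}$$

## A Proof of Proposition 1

The function $\psi(M)=\log\det(I+M^{-1}U)$ is concave in $M^{-1}$, with gradient $U:M$. Therefore
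$$\operatorname{Tr}\big[(U:M)(M^{-1}-M'^{-1})\big]\le\psi(M)-\psi(M')\le\operatorname{Tr}\big[(U:M')(M^{-1}-M'^{-1})\big].\tag{11}$$
The first inequality also holds with $M'^{-1}=0$ and $\psi(M')=0$.

**Step 1: An Invariant.** We claim that every $M$ visited in the update after round $t$ satisfies
$$M\preceq\mathcal T_t(M)\preceq2M.\tag{12}$$
By induction and the stopping rule, $M_t\preceq\mathcal T_{t-1}(M_t)\preceq\frac32M_t$. This also holds for $t=1$. In round $t$, only one term $U_{j,t}:M_t$ changes. It increases and remains at most $M_t$. Since $K\ge2$, (12) holds at $M=M_t$.

If (12) holds at $M$ and $M^+=\mathcal T_t(M)$, then
$$M^+=\mathcal T_t(M)\preceq\mathcal T_t(M^+)\preceq\mathcal T_t(2M)\preceq2M^+.$$
This proves the claim.

**Step 2: Parts (a) and (b).** By (12), the iterates increase, and each replacement multiplies the determinant by more than $3/2$. All values of $\mathcal T_t$ are at most $\rho I+K^{-1}\sum_jV_{j,t}$. This proves (a).

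For (b), apply (12) at $M=M_{t+1}$. Bound $U_{j,t}:M$ by $U_{j,t}$ for $j\in S$ and by $M$ otherwise. This gives
$$M\preceq\rho I+\tfrac12M+\frac1K\sum_{j\in S}U_{j,t}.$$

**Step 3: Part (c).** Let $\Psi_t=\sum_j\psi_{j,t}$. Then
$$\sum_{\tau\le t}a_\tau=\Psi_t(M_{t+1})+\sum_{\tau\le t}\big(\Psi_\tau(M_\tau)-\Psi_\tau(M_{\tau+1})\big).\tag{13}$$
Consider one replacement $M\to M^+$ after round $\tau$. By (12), $\sum_j(U_{j,\tau}:M^+)\preceq2KM^+$, and the eigenvalues of $M^{-1}M^+$ lie in $[1,2]$. Thus (11) gives
$$\Psi_\tau(M)-\Psi_\tau(M^+)\le2K\operatorname{Tr}(M^{-1}M^+-I)\le4K\log\det(M^{-1}M^+).$$
The sum on the right of (13) is therefore at most $4KD_t$.

Now let $M=M_{t+1}$ and $M^+=\mathcal T_t(M)$. The eigenvalues $x$ of $M^{-1}U_{j,t}$ lie in $[0,n]$. On this range,
$$\log(1+x)\le\big(1+\log(1+x)\big)\frac x{1+x}\le\zeta\frac x{1+x}.$$
Using $M^{-1}\preceq2(M^+)^{-1}$, we obtain
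$$\Psi_t(M)\le\zeta K\operatorname{Tr}\big[M^{-1}(M^+-\rho I)\big]\le2\zeta K\operatorname{Tr}\big[I-\rho(M^+)^{-1}\big]\le2\zeta KD_t.$$
Since $\zeta\ge2$, part (c) follows.

**Step 4: Part (d).** For $j=j_t$, the inequality $M_t\succeq\rho I$ gives
$$a_t\le\log\det\big(I+(\rho I+U_{j,t-1})^{-1}(U_{j,t}-U_{j,t-1})\big).$$
Over the rounds of task $j$, these terms telescope to at most $\log\det(I+V_{j,t}/\rho)$.

Each term is also at most $\operatorname{Tr}(U_{j,t}-U_{j,t-1})/\rho$. The map $x\mapsto x/(1+x/\nu)$ is increasing and 1-Lipschitz, so this is at most $\|z_t\|^2/\rho\le b$. The eviction rule then keeps the load at most $2b$. ∎

## B Proofs for Online Regression

### B.1 The Ridge Step

Fix a level. Given any real labels $y_1,y_2,\dots$, replace $1-\langle z_\tau,u_{j_\tau}\rangle$ by $y_\tau$ in (6). Let $\tilde y_t=\langle z_t,\hat v+\hat\eta_{j_t}\rangle$ be the resulting prediction. It is linear in the labels.

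**Lemma 1 (Ridge Residuals).** *For all labels, all $t$ and all $(v,\eta)$,*
$$\sum_{\tau\le t}\frac{(y_\tau-\tilde y_\tau)^2}{1+\sigma_\tau}\le\sum_{\tau\le t}\big(y_\tau-\langle z_\tau,v+\eta_{j_\tau}\rangle\big)^2+\mu\|v\|^2+\sum_j\|\eta_j\|^2_{M_t:\nu I}.$$

*Proof.* With the penalty fixed at $\Omega_\tau$, adding observation $\tau$ raises the minimum of the ridge objective by exactly $(y_\tau-\tilde y_\tau)^2/(1+\sigma_\tau)$. Replacing $\Omega_\tau$ by $\Omega_{\tau+1}\succeq\Omega_\tau$ cannot lower the minimum. ∎

**Lemma 2 (Total Leverage).**
$$\frac12\sum_{\tau\le t}\sigma_\tau\le\sum_{\tau\le t}a_\tau+\sum_j\log\det\Big(I+\frac{V_{j,t}}\nu\Big)+\log\det\Big(I+\frac1\mu\sum_jV_{j,t}\Big).$$

*Proof.* Consider the matrix of the ridge quadratic form with Gram matrices $V_j$ and individual penalty $\Lambda=M:\nu I$. Put $U_j=V_j:\nu I$. Eliminating the blocks $\eta_j$ shows that its determinant is
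$$\det\Big(\mu I+\sum_j(U_j:M)\Big)\prod_j\det(\Lambda+V_j).$$
Moreover, $\det(\Lambda+V_j)=\det\Lambda\cdot\det(I+M^{-1}U_j)\det(I+V_j/\nu)$. The matrix determinant lemma therefore gives
$$\log(1+\sigma_\tau)=a_\tau+\log\frac{\det(I+V_{j_\tau,\tau}/\nu)}{\det(I+V_{j_\tau,\tau-1}/\nu)}+\log\frac{\det\big(\mu I+\sum_j(U_{j,\tau}:M_\tau)\big)}{\det\big(\mu I+\sum_j(U_{j,\tau-1}:M_\tau)\big)}.$$
Replacing $M_\tau$ by $M_{\tau-1}$ in the last denominator, with $M_0=M_1$, can only increase the right side. Both ratios then telescope. Finish with $U_{j,t}:M_t\preceq V_{j,t}$ and $\sigma_\tau\le2\log(1+\sigma_\tau)$. ∎

The vector $r_{j,\tau}$ can be nonzero on rounds of other tasks, because the offset of task $j$ moves the shared estimate. The next lemma bounds its total size by the load of task $j$ alone.

**Lemma 3 (Size of the Offset Gradients).** *For all $j$ and $t$, we have $\sum_{\tau\le t}|r_{j,\tau}|_\tau^2\le1/4$.*

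*Proof.* Fix a vector $w$ and take the labels $y_\tau=\langle z_\tau,w\rangle\mathbf 1\{j_\tau=j\}$. By linearity, $y_\tau-\tilde y_\tau=\langle r_{j,\tau},w\rangle$. Apply Lemma 1 with $v=0$ and $\eta_k=0$ for $k\ne j$, and minimize over $\eta_j$ using (2). Since $\sigma_\tau\le1$ and $w$ is arbitrary,
$$Y_t:=\sum_{\tau\le t}r_{j,\tau}r_{j,\tau}^\top\preceq2\,(U_{j,t}:M_t)\qquad\text{for every }t.$$
Put $M_\tau'^{-1}=M_{\tau+1}^{-1}$ for $\tau<t$, and $M_t'^{-1}=0$. Summation by parts and the first inequality of (11) give
$$\sum_{\tau\le t}\|r_{j,\tau}\|^2_{M_\tau^{-1}}=\sum_{\tau\le t}\operatorname{Tr}\big[Y_\tau(M_\tau^{-1}-M_\tau'^{-1})\big]\le2\sum_{\tau\le t}\big(\psi_{j,\tau}(M_\tau)-\psi_{j,\tau}(M_\tau')\big).$$
The last sum equals $\sum_{\tau\le t}\big(\psi_{j,\tau}(M_\tau)-\psi_{j,\tau-1}(M_\tau)\big)$, which is the load of task $j$. It is at most $2b$ by Proposition 1(d). Divide by $16b$. ∎

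### B.2 A Bound for Outliers

**Proposition 2 (One Level).** *Consider a level of any cascade in the grid after $t$ rounds, and let $W$ be its winnings. Put*
$$\overline W=W+\frac12\sum_{\tau\le t}\sigma_\tau+3.$$
*Then $\overline W\ge0$. Moreover, let $|S^c|\le K/2$ and $\|v\|\le1$, let $(v_j)_{j\in S}$ be arbitrary, and put $\Delta=\nu\sum_{j\in S}\|v_j-v\|^2$. Then*
$$\sum_{\tau\le t:\,j_\tau\in S}\big(\langle z_\tau,v_{j_\tau}\rangle-\langle z_\tau,v_{j_\tau}\rangle^2\big)\le\overline W+\mu+\Delta+C\big(\zeta K\sqrt{b\rho}+\zeta^2Kb\big).$$

*Proof.* **Step 1: Winnings of the Offsets.** Fix $j$, and let $x=\langle\nabla F_\tau(G_{j,\tau-1}),r_{j,\tau}\rangle$. The function $F_\tau$ is 1-Lipschitz and 1-smooth with respect to $|\cdot|_\tau$, and $F_{\tau+1}\le F_\tau$. By Lemma 3, $|x|\le|r_{j,\tau}|_\tau\le1/2$. Hence
$$E_{j,\tau+1}\le E_{j,\tau}\exp\big(x-|r_{j,\tau}|_\tau^2\big)\le E_{j,\tau}(1+x)=E_{j,\tau}+\langle r_{j,\tau},u_{j,\tau}\rangle.$$
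Let $\Pi_j=\sum_{\tau\le t}\langle r_{j,\tau},u_{j,\tau}\rangle$. Since $E_{j,1}\le3/m$, summing and using Lemma 3 again gives
$$\Pi_j+\frac3m\ge E_{j,t+1}\ge\frac1m\exp\big(|G_{j,t}|_{t+1}-1\big)>0.\tag{14}$$

Let $A=4\sqrt b\,\|v\|_{M_{t+1}}$, so that $|\langle G_{j,t},v\rangle|\le A|G_{j,t}|_{t+1}$. For all real $y$, we have $Ay\le m^{-1}e^{y-1}+A\log(mA)$. On the grid, $mA$ is bounded by a fixed polynomial in $T$. Therefore
$$|\langle G_{j,t},v\rangle|\le\Pi_j+\frac3m+C\zeta A.\tag{15}$$

**Step 2: Fixed Offsets.** Let $L$ and $Q$ be the sums of $\langle z_\tau,v_{j_\tau}\rangle$ and of its square over the rounds with $j_\tau\in S$. Choose
$$(u_j,\eta_j)=(0,\ v_j-v)\ \text{ for }j\in S,\qquad(u_j,\eta_j)=(-v,\ 0)\ \text{ for }j\notin S.$$
Apply Lemma 1 with the labels $y_\tau=1-\langle z_\tau,u_{j_\tau}\rangle$. Its right side is at most $t-2L+Q+\mu+\Delta$.

On its left side, $y_\tau-\tilde y_\tau=1-\langle z_\tau,w_\tau(u)\rangle$. Using $(1-x)^2/(1+\sigma)\ge1-2x-\sigma$, we get
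$$L-\frac Q2\le\sum_{\tau\le t}\langle z_\tau,w_\tau(u)\rangle+\frac12\sum_{\tau\le t}\sigma_\tau+\frac{\mu+\Delta}2.\tag{16}$$
The same argument with $u,v,\eta$ all zero gives $\sum_\tau\langle z_\tau,w_\tau(0)\rangle\ge-\frac12\sum_\tau\sigma_\tau$. By (7), $W=\sum_\tau\langle z_\tau,w_\tau(0)\rangle+\sum_j\Pi_j$. Thus (14) implies $\overline W\ge0$.

**Step 3: Combining the Bounds.** By (7), (14) and (15),
$$\sum_{\tau\le t}\langle z_\tau,w_\tau(u)\rangle=W-\sum_j\Pi_j-\sum_{j\notin S}\langle G_{j,t},v\rangle\le W+3+C\zeta KA.$$
For $j\in S$, (2) gives $\|v\|^2_{U_{j,t}}\le\|v_j\|^2_{V_{j,t}}+\nu\|v_j-v\|^2$. Proposition 1(b) then yields
$$\|v\|^2_{M_{t+1}}\le2\rho+\frac{2(Q+\Delta)}K.$$
By Young's inequality,
$$C\zeta KA\le C'\zeta K\sqrt{b\rho}+C'\zeta^2Kb+\frac{Q+\Delta}2.$$
Substituting into (16) finishes the proof. ∎

### B.3 Proof of Theorem 2

We prove a statement that contains both parts. Fix one of the $m+1$ streams of rounds in Algorithm 1. Suppose that it has at most $T'$ rounds, where $n\le T'\le T$, and at most $n$ per task. Let $J$ be the set of tasks occurring in it. For $S,\delta,f,f_j$ as in the theorem, we show that
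$$\sum_{j\in S\cap J}\mathrm{Reg}_j(f_j)\lesssim\zeta^4\mathfrak R',\qquad\mathfrak R':=\Gamma(T')+|J|\,\Gamma(\delta^2n)+|J\setminus S|\,\Gamma(n).\tag{17}$$
The stream of all rounds gives the second part of the theorem. The stream of task $j$, with $S=\{j\}$, $T'=n$ and $\delta=0$, gives safety. Adding the safety bounds of the outliers gives the last statement.

Tasks outside $J$ may be placed in $S$, with $f_j=f$. We may assume $\delta\le2$. We may also assume $\delta\ge1/T$, since $m\Gamma(n/T^2)\le1\le2\Gamma(T')$ by (3). Put $v=v_f$ and $v_j=v_{f_j}$.

**Step 1: Choice of a Cascade.** Let $K,\lambda,\mu,\nu$ be the least powers of two, each at least one, with
$$K\ge\max\{2,2|S^c|\},\qquad\lambda\ge\Gamma(n),\qquad\mu\ge\Gamma(T'),\qquad\nu\ge\Gamma(\delta^2n)/\delta^2.$$
By (3), these lie in the ranges of the grid, and $\delta^2\le8\Gamma(\delta^2n)$. Again by (3),
$$\gamma(n/\lambda)\le\lambda,\qquad K\lambda+\mu+\Delta+\gamma(T'/\mu)+|J|\,\gamma(n/\nu)\lesssim\mathfrak R'.\tag{18}$$
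Call the period between two starts of a cascade a *run*. Steps 2 and 3 apply at any time within any run.

**Step 2: Counting Evictions.** We claim that at most $N$ tasks enter level $N$. This holds for $N=\bar m$. If it holds for $N$, that level receives at most $Nn$ rounds. By (8), (10) and (18), $D_t\le2\gamma(n/\lambda)\le2\lambda$. Proposition 1(c) bounds the total load by
$$8\zeta K\lambda=Nb/2.$$
Hence at most $N/2$ tasks are evicted, which proves the claim.

At the last level, $\rho=\lambda$. By Proposition 1(d) and (10), each load there is at most $2\lambda<b$. No task is evicted from that level.

**Step 3: One Run.** There are at most $2\zeta$ levels. By Lemma 2, (10), (18) and Step 2, the sum of $\sigma_t$ over all levels is at most $C\zeta^2\mathfrak R'$. It is also at most $T$. Let $R$ be the least power of two with
$$R\ge\max\big\{13\zeta,\ \min\{T,\ C\zeta^2\mathfrak R'\}\big\}.$$
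This gives a grid point with $R\lesssim\zeta^2\mathfrak R'$ whose cascade never quits. In particular, every round of its stream is passed to one of its levels.

By (8), $\sqrt{b\rho}=4\lambda\sqrt\zeta$ at every level, and the values of $b$ sum to at most $32\zeta\lambda$. Summing Proposition 2 over the levels gives
$$\sum_{t:\,j_t\in S}\big(\langle z_t,v_{j_t}\rangle-\langle z_t,v_{j_t}\rangle^2\big)\le W_{\rm run}+C\zeta^3\mathfrak R'.\tag{19}$$
Here the sum is over the rounds of the run so far, and $W_{\rm run}$ denotes its winnings.

We have $W_{\rm run}<2R$, except after the final round of a completed run. That round adds at most $1/4$ to the left side of (19). Thus each run contributes $\mathcal O(\zeta^3\mathfrak R')$ to this sum.

**Step 4: Counting Runs.** Consider any cascade in the grid, with its own parameter $R$. The quitting rule keeps its total leverage in a run at most $R+1$. Since $\overline W\ge0$ at every level, its winnings in a run are always at least
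$$-\frac{R+1}2-6\zeta\ge-R.$$
If it has completed $k$ runs, its stake-weighted winnings are therefore at least
$$2(1+2+\dots+2^{k-1})-2^k=2^k-2\ge-1.$$
By (5), the stake-weighted winnings of all cascades sum to at most zero. Hence $2^k$ is at most one plus the number of cascades, so $k\lesssim\zeta$.

Sum Step 3 over the runs of the chosen cascade, and apply the second inequality of (5). This proves (17). ∎

### B.4 General Sample Size

Suppose task $j$ has $n_j\le n$ rounds, with $n_j$ unknown. For each $i\ge0$, let a separate copy of Algorithm 1, with $2^i$ in place of $n$, handle occurrences $2^i,\dots,2^{i+1}-1$ of every task. Only tasks with $n_j\ge2^i$ occur in copy $i$. Summing (17) and the safety bounds over the copies that are used gives
$$\sum_{j=1}^m\mathrm{Reg}_j(f_j)\lesssim\zeta^5\Big(\Gamma\Big(\sum_jn_j\Big)+\sum_j\Gamma(\delta^2n_j)+\sum_{j\notin S}\Gamma(n_j)\Big).$$

## C Proof of Theorem 3

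We use random labels, as in Rakhlin and Sridharan (2014).

**Lemma 4 (One Task).** *Let $0<r\le1$ and $1\le N\le T$. There are inputs $x_1,\dots,x_N$ such that, for independent uniform signs $y_i$,*
$$\mathbb E\sup_{\|f\|\le r}\sum_{i\le N}\big(2y_if(x_i)-f(x_i)^2\big)\gtrsim\Gamma(r^2N)/\zeta.$$

*Proof.* **Step 1: The Design.** Write $\Gamma=\Gamma(r^2N)$ and $\lambda=\Gamma/r^2$. Then $\gamma(N/\lambda)=\Gamma$, and $\lambda\ge1/2$ by (3). Let $A_i=\lambda I+\sum_{k\le i}\phi(x_k)\phi(x_k)^\top$. Choose $x_i$ so that $s_i=\|\phi(x_i)\|^2_{A_{i-1}^{-1}}$ is at least half its supremum over inputs.

Put $D=\log\det(A_N/\lambda)=\sum_i\log(1+s_i)$. Since $s_i\le2$,
$$N\sup_x\|\phi(x)\|^2_{A_N^{-1}}\le2\sum_is_i\le4D.$$
For any finitely supported $P$ and $\Sigma=\mathbb E_P\phi\phi^\top$, it follows that
$$\log\det(I+N\Sigma/\lambda)\le\log\det\big((A_N+N\Sigma)/\lambda\big)\le D+N\operatorname{Tr}(A_N^{-1}\Sigma)\le5D.$$
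Hence $\Gamma/5\le D\le\Gamma$.

**Step 2: The Comparator.** Let $\mathbf G$ be the Gram matrix of the inputs, and let $H=\mathbf G(\mathbf G+\lambda I)^{-1}$. The eigenvalues of $\mathbf G/\lambda$ are at most $2N$, so $D/(2\zeta)\le\operatorname{Tr}H\le D$. Put
$$q=y^\top Hy,\qquad c=\min\{1,\Gamma/q\},\qquad f=c\sum_i\big[(\mathbf G+\lambda I)^{-1}y\big]_i\,\phi(x_i).$$
Then $\|f\|^2\le c^2q/\lambda\le r^2$. The objective at $f$ is $2cq-c^2y^\top H^2y\ge\min\{q,\Gamma\}$.

Finally, $\mathbb Eq=\operatorname{Tr}H\le\Gamma$ and $\mathbb Eq^2\le3(\operatorname{Tr}H)^2$. The Paley–Zygmund inequality gives $\mathbb E\min\{q,\Gamma\}\gtrsim\operatorname{Tr}H\gtrsim\Gamma/\zeta$. ∎

Now use the square loss with independent uniform signs as responses. Every algorithm has expected loss at least that of the zero function. Its expected regret against the best $(\varepsilon,\delta)$-related functions is therefore at least
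$$\frac14\,\mathbb E\sup_{(f_j)}\sum_t\big(2y_tf_{j_t}(x_t)-f_{j_t}(x_t)^2\big).$$
Apply Lemma 4 in three submodels.

1. All $f_j$ are equal. Take $(N,r)=(mn,1)$.
2. The center is zero and $\|f_j\|\le\delta$. Take $(N,r)=(n,\delta)$ on each task.
3. The inliers are zero. Take $(N,r)=(n,1)$ on each of $\varepsilon m$ fixed outliers.

These give the three terms of $\mathfrak R(\varepsilon,\delta)$, each divided by $C\zeta$. Choose the submodel with the largest term, and then a realization of the signs that attains at least the average. ∎

## D Proofs for MSE and Generalized Linear Models

### D.1 Proof of Theorem 4

**Part (a).** The rule used in round $t$ is independent of the sample of that round. Assumption 1 implies that the loss is convex. Jensen's inequality gives
$$\mathbb E\mathcal R_j(\hat f_j)-\mathcal R_j(f)\le\frac1n\,\mathbb E\,\mathrm{Reg}_j(f)\qquad\text{for every }f\in\mathbf B.$$
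Apply Theorem 2.

**Part (b).** Here $\mathcal R_j(f)-\mathcal R_j(f_j^\star)=\frac14\|f-f_j^\star\|^2_{L_2(P_j)}$. The comparators $f_j^\star$ give the safety bound, and the average bound with middle term $\Gamma(\delta^2n)/n$.

Alternatively, compare with the center on $S$ and with $f_j^\star$ on $S^c$. These functions are $(\varepsilon,0)$-related and differ from the $f_j^\star$ by at most $\delta$ pointwise. This gives the middle term $\delta^2$.

**Part (c).** The noise is conditionally centered, so for each fixed $f\in\mathbf B$,
$$4\,\mathbb E\,\mathrm{Reg}_j(f)=\mathbb E\sum_{t:j_t=j}\Big(\big(\hat y_t-f_j^\star(x_t)\big)^2-\big(f(x_t)-f_j^\star(x_t)\big)^2\Big).$$
The two choices of comparators in (b) give (9) for the in-sample error of the predictions $\hat y_t$. The vector $(\tilde f_j(x_t))_{t:j_t=j}$ is the projection of these predictions onto a closed convex set containing $(f_j^\star(x_t))_{t:j_t=j}$. Its error is therefore no larger. ∎

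### D.2 Proof of Corollary 1

For $q\ge1$, take $D=\lceil q^{1/(2\alpha+1)}\rceil$ in (4). For $q<1$, use $\Gamma(q)\le\sqrt q$. In both cases $\Gamma(q)\lesssim q^{1/(2\alpha+1)}\log(e+q)$, which gives the upper bound.

For the lower bound, give every task the stated input law. Let $e_k$ be the $L_2$-orthonormal eigenfunctions of the kernel, with decreasing eigenvalues $\lambda_k$. For a sample size $N$ and radius $r\le1$, consider
$$f_\omega=h\sum_{k\le D}\omega_ke_k,\qquad\omega\in\{\pm1\}^D,\qquad h^2=\min\Big\{\frac1{16N},\ \frac{r^2\lambda_D}{4D}\Big\}.$$
Then $\|f_\omega\|\le r/2$, so $|f_\omega|\le1/2$. Let $y\in\{\pm1\}$ have conditional mean $f_\omega(x)$. The laws of $N$ samples under neighboring sign vectors have Kullback–Leibler divergence at most $\frac{16}3Nh^2\le\frac13$.

Assouad's lemma gives Bayes risk at least a constant times $Dh^2$ under the uniform prior on $\omega$. With $D=\lceil(r^2N)^{1/(2\alpha+1)}\rceil$, this is at least a constant times
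$$\min\Big\{r^2,\ r^{\frac2{2\alpha+1}}N^{-\frac{2\alpha}{2\alpha+1}}\Big\}.$$
Apply this in the three submodels of Appendix C. In the second and third, draw the sign vectors of different tasks independently, so that the data of one task carry no information about another. The three bounds match the three terms of the corollary. ∎
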